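# Safety without Data or Memory for Unknown Periodically Sampled Systems with a Strict Control Barrier Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe controllers for unknown systems usually rely on data, collected in advance or stored during operation. We show that under periodic sampling neither is necessary. We consider bounded, $L$-Lipschitz, control-affine systems with a compact convex input set, for which a known function $h$ satisfies the control barrier function (CBF) condition with slack of order $\gamma$. We construct one static, discontinuous state feedback that keeps all such systems safe for all time, provided that the initial value of $h$ exceeds a multiple of the sampling period. The multiple does not depend on $L$ or on the safe set. For fixed state and input dimensions, the required sampling rate is linear in $L$ and polynomial in $1/\gamma$, and polynomially small disturbances, timing errors and sensor errors are tolerated. We also show that periodicity is essential. For a compact safe set, at least three states and a ball of at least three inputs, a data-free static feedback that tolerates small disturbances and arbitrarily shortened sampling intervals needs a sampling rate exponential in $(L/\gamma)^{n-2}$, where $n$ is the state dimension.

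## I. Introduction

A safety-critical system must keep its state in a prescribed set. A control barrier function (CBF) reduces this requirement to an inequality on the input [1]. Evaluating the inequality requires a model, and a digital controller can evaluate it only at sampling times.

Niu, Zhang and Clark [2] posed the problem that combines these difficulties. Given Lipschitz bounds and finitely many recorded transitions of an unknown system, they ask for a static feedback $u=\mu(x)$ that is safe under a zero-order hold (ZOH), without a backup controller or a calibrated model. Their controller enforces a tightened CBF constraint, and their guarantee is conditional on its feasibility. This leaves open when the problem can be solved and how much data it takes.

One might expect that the data must cover the boundary of the safe set. At a state far from all data, every input drives some admissible system outward. A learning controller can try an input and remember the outcome, but a static feedback has no memory and no clock.

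In this paper, we show that the problem can be solved with an empty data set. We assume that the given barrier is a strict CBF for the true system, but we do not know which inputs satisfy the CBF condition. The feedback perturbs its input slightly, so that the low-order digits of the next value of $h$ specify a safe input if one of $n$ current guesses of the local model is correct. The guesses depend on position in such a way that the state cannot travel far without meeting a correct one. The main difficulty is to prove that wrong guesses never accumulate into a safety violation.

Our contributions are as follows.

- For bounded Lipschitz control-affine systems with a common strict CBF, we construct one static feedback that is safe whenever $h(x_0)\ge 1000(N+1)mn^2\Delta$ and the period $\Delta$ is small enough (Theorem 1). Here $n$ and $m$ are the state and input dimensions, and $N$ can be taken to be the number of vertices if the input set is a polytope. For fixed $n$ and $m$, the required sampling rate is linear in $L$ and polynomial in $1/\gamma$.
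- We prove that this is impossible if sampling intervals may be shortened arbitrarily and small disturbances act, for $n,m\ge3$, a ball of inputs and a compact safe set (Theorem 2). In that setting, a bounded ratio of initial margin to sampling period requires $\Omega(L^{n-1})$ recorded transitions.
- We give an example in which every data-free controller, even one with unlimited memory, needs a margin of order $\Delta$ and a sampling rate of order $L$. Thus the dependence of Theorem 1 on $\Delta$ and $L$ is optimal.

These results concern what is possible in principle. The degree of the polynomial grows with the dimensions, and the construction is not intended for implementation as it stands.

Sections II and III give related work and background. Section IV states the problem and Section V solves it. Section VI presents the example, and Section VII concludes.

## II. Related Work

For known dynamics, sampled-data CBF methods tighten the constraint so that it holds between samples [3], [4]. For unknown Lipschitz dynamics, [2] and [5] bound the derivative of the barrier from recorded data. Such constraints require one input that is safe for all models consistent with the data. No such input need exist in our setting.

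Other methods learn along the current trajectory [6]–[8]. The closest guarantee is that of Capone, Cosner, Ames and Hirche [8], who also assume a known CBF with positive slack and use no backup controller. They prove safety with high probability for dynamics of bounded norm in a reproducing kernel Hilbert space, by storing measurements and updating a Gaussian process. They allow much larger measurement noise than we do. Our guarantee is deterministic, covers the whole Lipschitz class, and uses no stored measurement. Funnel-based CBFs [9] also avoid learning, but they assume a definite input gain of known sign and do not take a prescribed input bound.

Several of our ingredients have precedents. Searching a dense family of candidates is the basis of Mårtensson's universal stabilizer [10]. Periodic switching surfaces handle unknown control directions in the time-varying schemes of Drakunov and Özgüner [11]. Signaling through the plant state goes back to Witsenhausen [12], and oblivious robots with known motion can store information in their positions [13]. Here the information must be written through dynamics that are unknown and vary with the state. We also use the standard device of randomly shifted grids. Our lower bound uses a quantitative relative of a result of Gowers and Long on pairwise comparable tuples [14, Theorem 1.15(iii)], which we prove in the Appendix.

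## III. Preliminary Background

### A. Control Barrier Function

Consider the system

$$\dot x_t=F(x_t,u_t)+d_t,\qquad F(x,u)=f(x)+g(x)u,\tag{1}$$

with state $x_t\in\mathbb R^n$, input $u_t\in\mathcal U\subset\mathbb R^m$ and measurable disturbance $d_t$. The safe set is $\mathcal C=\{x:h(x)\ge0\}$. A trajectory is *safe* if $x_t\in\mathcal C$ for all $t\ge0$. We call

$$v_x(u)=\nabla h(x)^\top F(x,u)$$

the *rate function* at $x$. It is affine in $u$. The function $h$ is a zeroing CBF if $\max_{u\in\mathcal U}v_x(u)\ge-\alpha(h(x))$ for an extended class $\mathcal K$ function $\alpha$ [1]. If this holds with a positive uniform slack, then $\max_uv_x(u)$ is bounded below by a positive constant wherever $h$ is small and nonnegative. We use only this consequence.

### B. Bounded Differences

We use McDiarmid's inequality [15]. Let $X$ be a function of $k$ independent random variables that changes by at most $b$ when any one of them is changed. Then each of the events $X\ge\mathbb EX+a$ and $X\le\mathbb EX-a$ has probability at most $\exp(-2a^2/(kb^2))$.

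### C. Notations

Vector norms are Euclidean unless marked otherwise. For an affine function $v$, we write $\|v\|=\max_{\mathcal U}|v|$ and $\operatorname{osc}v=\max_{\mathcal U}v-\min_{\mathcal U}v$. We write $[a]=\lfloor a+1/2\rfloor$. Floors of vectors are taken entrywise, and $\mathbf 1$ is the all-ones vector.

## IV. Problem Formulation

Fix $L>0$, $\delta_0>0$ and $0<\gamma\le1/2$.

**Assumption 1.** The set $\mathcal U$ is compact and convex with nonempty interior. The function $h$ is known, $\|\nabla h\|\le1$, and $\nabla h$ is $L$-Lipschitz.

**Assumption 2.** For each $u\in\mathcal U$, the field $F(\cdot,u)$ is $L$-Lipschitz and has norm at most $1$. Moreover,

$$\max_{u\in\mathcal U}v_x(u)\ge2\gamma\qquad\text{whenever }0\le h(x)\le\delta_0.\tag{2}$$

The bounds equal to $1$ fix the units of time and of $h$. Let $\mathcal P(L,\gamma)$ be the class of all systems satisfying Assumption 2. For each of them,

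$$\|v_x\|\le1,\qquad\|v_x-v_{x'}\|\le2L\|x-x'\|.\tag{3}$$

Fix inputs $u^1,\dots,u^N\in\mathcal U$ such that

$$\max_jv(u^j)\ge\max_{\mathcal U}v-\gamma\qquad\text{for every affine }v\text{ with }\|v\|\le1.\tag{4}$$

For a polytope, the vertices will do. In general one can take maximizers of the members of a $\gamma/2$-net of these functions, which gives $N\le(5/\gamma)^{m+1}$.

At sampling times $0=t_0<t_1<\cdots$, the controller receives a measurement $\hat x_k$ and applies $u_k=\mu(\hat x_k)$ on $[t_k,t_{k+1})$. An implementation is *$\Delta$-periodic with tolerance $c$* if

$$(1-c)\Delta\le t_{k+1}-t_k\le\Delta,\qquad\|\hat x_k-x_{t_k}\|\le c\Delta,\qquad\|d_t\|\le c.\tag{5}$$

The sampling model of [2] is the case $c=0$.

**Problem 1.** Without any data, find one map $\mu:\mathbb R^n\to\mathcal U$ and a small margin $\delta$ such that, for every system in $\mathcal P(L,\gamma)$, every closed-loop trajectory with $h(x_0)\ge\delta$ is safe.

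Section VI shows that a positive margin is unavoidable.

## V. Solution Approach

We divide a thin boundary layer into $N$ bands and use approximately the input $u^j$ in band $j$. While the state stays in a small region, one of the bands stops it from descending. As the state travels, the input of that band may cease to be safe. We therefore add a mechanism that lifts the state out of the layer before this can happen. We first construct the mechanism and then show that it does not destroy the bands.

### A. Parameters and Candidate Models

Define

$$P=320mn^2,\quad W=1000mn^2,\quad H=(N+1)W,\quad T=N+3,$$

$$D=\lceil4W/\gamma\rceil,\qquad G=500\,n2^nD,\qquad\Lambda=GD.$$

Here $W$ and $H$ are the thicknesses of a band and of the layer, in units of $\Delta$. For an absolute constant $C_0$, let

$$\kappa^{-1}=\big\lceil(2^nmN/\gamma)^{C_0mn^3}\big\rceil,\quad\omega=\kappa^{30n},\quad\zeta=\omega/G,\quad\eta=\zeta/(2D),$$

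$$q=\lceil\log_2\kappa^{-1}\rceil,\qquad Z=3\cdot2^nqD,\qquad A=4(5G)^{n+1}Z.$$

Since $\log A=O(n\log(2^nmN/\gamma)+\log C_0)$, we can fix $C_0$ so that

$$\kappa^{-1}\ge\max\{A^{5P},H\}.\tag{6}$$

In particular, $\kappa^{-1}$ is at least each of $N$, $T$, $10\Lambda$ and $1280mn^3/\gamma^2$.

Let $\mathcal A$ be the set of affine $v$ with $\|v\|\le1$ and $\max_jv(u^j)\ge\gamma$. By (2) and (4), $v_x\in\mathcal A$ whenever $0\le h(x)\le\delta_0$. Let $\mathcal V=\{\theta_0,\dots,\theta_{M-1}\}$ be a maximal $\eta/2$-separated subset of $\mathcal A$. Every member of $\mathcal A$ is within $\eta/2$ of $\mathcal V$, and a volume comparison gives

$$M\le(5/\eta)^{m+1}\le\kappa^{-62mn}.\tag{7}$$

An index $j\in\{1,\dots,N\}$ is *good for $v$* if $v(u^j)\ge\gamma/2$, and *bad for $v$* otherwise. We call $v\in\mathcal V$ *trivial* if it has no bad index. A nontrivial $v$ has $\operatorname{osc}v\ge\gamma/2$. Put

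$$\mathcal U_j=(1-\gamma/16)u^j+(\gamma/16)\,\mathcal U\subset\mathcal U.$$

Then

$$v(u)\ge3\gamma/8\qquad\text{if }j\text{ is good for }v\text{ and }u\in\mathcal U_j.\tag{8}$$

### B. Writing an Input Index into the State

The scaled height $h(x)/\Delta$ will be divided into cells of width about $\omega$, indexed by $i\in\mathbb Z$. Under the rate function $v$ and the input $u$, the state will move from cell $i$ to a cell of the *landing set*

$$J(i,v,u)=i+[v(u)/\omega]+\{-2,-1,0,1,2\}.$$

We label a sparse set of cells with input indices. The label $0$ means that the cell is unlabeled, and it is neither good nor bad. The next lemma shows that one input can send $n$ candidate models to good labels simultaneously, while rarely sending any model to a bad label.

**Lemma 1.** There is a labeling $\lambda:\mathbb Z\to\{0,\dots,N\}$ with the following property. For every $i\in\mathbb Z$, $j\in\{1,\dots,N\}$ and list $S=(v_1,\dots,v_n)\in\mathcal V^n$, there is a probability distribution $\pi_{i,j,S}$ on a set $\mathcal G\subset\mathcal U_j$ such that:

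(a) For every $u\in\mathcal G$ and every nontrivial $v_a$, all labels in $J(i,v_a,u)$ are good for $v_a$.

(b) For every nontrivial $v\in\mathcal V$, the probability that $J(i,v,u)$ contains a label bad for $v$ is at most $12\kappa$.

(c) For every nontrivial $v\in\mathcal V$ and every $i'\in\mathbb Z$, the probability that $i'\in J(i,v,u)$ is at most $\kappa$.

*Proof.* Choose $\lambda$ at random with period $3/\omega$. Within one period the labels are independent, and each nonzero value has probability $\kappa/N$. All landing sets from a given $i$ lie in $2/\omega+5$ consecutive cells, so the labels of these cells are independent.

Fix $i,j,S$ and a nontrivial $v$. (If none exists, there is nothing to prove.) Delete the trivial members of $S$. Join two remaining members if their distance is at most $\gamma/(4n)$. In each connected component, choose one member and an index at which its value is at least $\gamma$. Assign that index as the *target* $j_a$ of every $v_a$ in the component. Then $v_a(u^{j_a})\ge3\gamma/4$, and

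- $\|v_a-v_b\|\ge\gamma/(4n)$ if $j_a\ne j_b$;
- $\|v_a-v\|\ge\gamma/(4n)$ if $j_a$ is bad for $v$.

Call these pairs *conflicting*. There are at most $n^2$ of them.

Let $\nu$ be the uniform distribution on $\mathcal U_j$. For a nonconstant affine $\phi$ and an interval $I$,

$$\nu\{\phi\in I\}\le\frac{16m|I|}{\gamma\operatorname{osc}\phi}.\tag{9}$$

Indeed, a convex body contains the two cones that join a level section of $\phi$ to a maximizer and a minimizer of $\phi$. Its volume is therefore at least the area of the section times the width, divided by $m$.

The landing sets of a conflicting pair intersect only if the difference $\phi$ of the pair satisfies $|\phi(u)|\le5\omega$. If this happens for some $u$, then $\operatorname{osc}\phi\ge\gamma/(8n)$. Let $\mathcal X$ be the set of inputs for which some conflicting pair has intersecting landing sets. By (9),

$$\nu(\mathcal X)\le1280mn^3\omega/\gamma^2\le\omega/\kappa.\tag{10}$$

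Similarly, for any nontrivial $v'$ and any cell $i'$,

$$\nu\{u:i'\in J(i,v',u)\}\le\frac{160m\omega}{\gamma^2}\le\frac{\omega}{(n+1)\kappa}.\tag{11}$$

Let $\mathcal G$ consist of the inputs for which, for every $a$, all cells of $J(i,v_a,u)$ have label $j_a$. This set does not depend on $v$. Let $\mathcal B$ consist of the $u\in\mathcal G$ for which $J(i,v,u)$ contains a label bad for $v$.

Fix $u\notin\mathcal X$. The labels required for $u\in\mathcal G$ are consistent, so

$$\Pr(u\in\mathcal G)\ge p:=(\kappa/N)^{5n}\ge\kappa^{10n}.$$

Conditional on $u\in\mathcal G$, each cell of $J(i,v,u)$ either carries a target that is good for $v$ or has an unconstrained label. Thus $\Pr(u\in\mathcal B)\le5\kappa\Pr(u\in\mathcal G)$. Integrating over $u$ and using (10) gives

$$E:=\mathbb E\nu(\mathcal G)\ge p/2,\qquad\mathbb E\nu(\mathcal B)\le5\kappa E+\omega/\kappa.$$

By (11), changing one of the $3/\omega$ independent labels changes $\nu(\mathcal G)$ and $\nu(\mathcal B)$ by at most $\omega/\kappa$. Put $\sigma=\kappa p/4\ge\kappa^{12n}$. By McDiarmid's inequality, each of the bounds

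$$\nu(\mathcal G)\ge E-\sigma,\qquad\nu(\mathcal B)\le\mathbb E\nu(\mathcal B)+\sigma$$

fails with probability at most $\exp(-2\sigma^2\kappa^2/(3\omega))\le\exp(-\kappa^{-3})$. As $i$ ranges over one period and $j,S,v$ vary, there are at most $6NM^{n+1}/\omega\le\kappa^{-156mn^2}$ such bounds. Hence some labeling satisfies all of them.

For this labeling, $\omega/\kappa\le\sigma\le\kappa E/2$ gives $\nu(\mathcal G)\ge E/2\ge p/4$ and $\nu(\mathcal B)\le6\kappa E$. Let $\pi_{i,j,S}$ be $\nu$ conditioned on $\mathcal G$. Parts (a) and (b) follow. Part (c) follows from (11), since $(\omega/\kappa)/(p/4)\le\kappa$. ∎

### C. Construction of the Feedback Table

Fix the labeling of Lemma 1. We define a table of inputs indexed by a scaled position $s\in\mathbb R^n$ and a scaled height $y$.

*Cells and bands.* Draw independent shifts $\xi_i$ uniformly from $[0,1)$. Cell $i$ is the interval

$$\big[(i+\xi_i)\omega,\ (i+1+\xi_{i+1})\omega\big)\subset\big[i\omega,(i+2)\omega\big).$$

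It belongs to *band* $j\in\{1,\dots,N\}$ if $jW\le i\omega<(j+1)W$. The *index* $j(i)$ of such a cell is its label if the label is nonzero, and its band number otherwise.

*Blocks.* For a cell $i$ in a band and $z\in\mathbb Z^n$, block $(i,z)$ consists of the points $(s,y)$ with $y$ in cell $i$ and $\lfloor s/\Lambda-\xi_i\mathbf 1\rfloor=z$. Each coordinate of $z$ selects a candidate model, giving the list

$$S(z)=\big(\theta_{\lfloor z_a/T\rfloor\bmod M}\big)_{a=1}^n.\tag{12}$$

We identify $z$ modulo $MT$, and $s$ modulo $\Lambda MT$. There are then at most $(H/\omega)(MT)^n$ blocks.

*Entries.* Independently of the shifts and of one another, draw the entries $u_{i,z}\sim\pi_{i,j(i),S(z)}$. All random choices are made once, at design time.

We will use the following fact. If

$$y\in[i\omega-\zeta,(i+2)\omega+\zeta]\quad\text{and}\quad|y'-y-v(u)|\le\zeta,\tag{13}$$

then $y'/\omega-i-[v(u)/\omega]\in(-1,3)$. So the cell of $y'$ belongs to $J(i,v,u)$, and the shifts with indices in $J(i,v,u)$ determine which cell it is.

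A *$v$-run* is a finite sequence of points $(s_k,y_k)$, each in a block, such that

$$\|s_{k+1}-s_k\|_\infty\le1,\qquad|y_{k+1}-y_k-v(u_k)|\le\eta,\tag{14}$$

where $u_k$ is the entry of the block containing $(s_k,y_k)$. Its length, its positions and its errors may be chosen with full knowledge of the table.

In a good band, a run can descend only from a bad label. The next lemma bounds the total descent, regardless of the length of the run.

**Lemma 2.** With probability at least $1-\kappa$, the table has the following property. For every $v\in\mathcal V$ and every $j$ good for $v$, every $v$-run whose cells all lie in band $j$ satisfies $y_k\ge y_0-3P-1$ for all $k$.

*Proof.* If $v$ is trivial, every step increases $y$ by (8). Fix a nontrivial $v$, a good band $j$, and a starting block $B_0$ in that band. All blocks in this proof belong to band $j$.

Call $(i',z')$ a *successor* of $(i,z)$ if $i'\in J(i,v,u_{i,z})$ and $\|z'-z\|_\infty\le2$. A block has at most $5^{n+1}$ successors, and each step of a run leads to a successor.

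We reveal the table in rounds. A block is *opened* when its entry is revealed. The only *root* of round 1 is $B_0$. The roots of each later round are the unopened successors of the blocks opened so far.

*Step 1: one round.* A root $(i,z)$ lies in $\Lambda(z+[0,2]^n)\times[i\omega,(i+2)\omega]$. Choose $2G^{n+1}$ *seeds* $(\bar s,\bar y_0)$ in this region, so that each of its points satisfies $\|s-\bar s\|_\infty\le D$ and $|y-\bar y_0|\le\zeta/2$ for some seed.

For each seed we grow a tree, without using anything revealed by the other trees of the same round. A node of the tree consists of a block and a nominal height. The first node is the root with height $\bar y_0$. Initially, a cell is *used* if it is the cell of this root, if one of its blocks was opened in an earlier round, or if its shift was revealed in an earlier round. We process nodes $((i,z),\bar y)$ one at a time as follows.

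1. Open $(i,z)$. Put $J=J(i,v,u_{i,z})$ and $\bar y'=\bar y+v(u_{i,z})$.
2. If $J$ contains a used cell or a label bad for $v$, the tree *fails* and stops.
3. Otherwise, reveal the shifts of the cells in $J$ and mark these cells used. Create a child with nominal height $\bar y'$ for each block that meets the box
$$\{(s,y):\|s-\bar s\|_\infty\le2D,\ |y-\bar y'|\le\zeta\}.\tag{15}$$
4. The node *splits* if it has more than one child. If $q$ nodes have split, the tree fails and stops.

By (13), the children lie in cells of $J$, and the revealed shifts determine them. There are at most $3\cdot2^n$ children, since $4D<\Lambda$ and $2\zeta<\omega$.

Every node other than the root has a good label or no label, so its index is good for $v$. By (8), nominal heights increase by at least $3\gamma/8$ in each generation after the first. They lie in an interval of length $W+1$, so each branch has at most $D$ nodes. With at most $q$ splits, the tree has at most $Z$ nodes.

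If earlier rounds created $Q\ge1$ nodes in total, the next round creates at most $5^{n+1}Q\cdot2G^{n+1}\cdot Z=AQ/2$ nodes. Hence the first $P$ rounds create at most $A^P$ nodes. In each of these rounds there are at most $A^P/Z$ trees, and each tree has at most $6A^P$ used cells.

*Step 2: a round rarely fails.* Condition on all earlier rounds and consider one tree. Its root was unopened, and its other nodes are distinct blocks in previously unused cells. So, given what this tree has revealed, each entry still has its original distribution when it is opened. By Lemma 1(b) and (c), a node causes failure in item 2 with conditional probability at most $(12+6A^P)\kappa$.

The five shifts revealed in item 3 are likewise independent and uniform. A split requires that, for some $i'\in J$, the box (15) meets the height $(i'+\xi_{i'})\omega$ or a hyperplane of the position grid of cell $i'$. Its conditional probability is thus at most

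$$5\left(\frac{2\zeta}{\omega}+\frac{4nD}{\Lambda}\right)\le\frac{30n}{G}.$$

The probability of $q$ splits among at most $Z$ nodes is at most

$$\binom Zq\Big(\frac{30n}G\Big)^q\le\Big(\frac{90e}{500}\Big)^q\le2^{-q}\le\kappa.$$

We sum over nodes and trees, which requires no independence between trees. By (6), the conditional probability that some tree of the round fails is at most

$$A^P(12+6A^P)\kappa+A^P\kappa\le19A^{2P}\kappa\le\sqrt\kappa.$$

Therefore, except with probability $\kappa^{P/2}$, some round $r\le P$ has no failing tree.

*Step 3: a round without failure confines every run.* Consider a $v$-run in band $j$ that starts in $B_0$. From a block opened before round $r$, it moves either to another such block or to a root of round $r$. When it is first in a root of round $r$, choose a seed within $D$ in position and $\zeta/2$ in height.

After $l\le D$ further steps, its position is within $D+l\le2D$ of $\bar s$. By induction, its height is within $\zeta/2+l\eta\le\zeta$ of the nominal height, so it lies in the box (15) and its block is a child of the preceding node. Thus the run follows a branch of the tree. Branches have at most $D$ nodes, so the run ends in fewer than $D$ further steps. The tree did not fail, so all its nodes were opened. Hence the whole run lies in blocks opened by the end of round $r$.

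Passing to a cell of a landing set lowers $i\omega$ by at most $1+2\omega\le3/2$. From a cell with a good index, it does not lower $i\omega$ at all. Each round therefore lowers the least value of $i\omega$ over opened blocks by at most $3$: at most $3/2$ in passing to a root, and at most $3/2$ in passing to its children. It follows that $y_k\ge y_0-3P-1$.

*Step 4: all models and starting blocks.* By (7), the number of pairs $(v,B_0)$ is at most $M(H/\omega)(MT)^n\le\kappa^{-156mn^2}$. Since $P/2=160mn^2$, the total probability of the exceptions is at most $\kappa$. ∎

### D. Safety-Critical Synthesis

Fix a table with the property of Lemma 2. It depends only on $n$, $\mathcal U$, $\gamma$ and the inputs $u^j$. Let $\Psi(s,y)$ be the entry of the block containing $(s,y)$, or $u^1$ if there is no such block. Given any nominal controller $\mu_{\rm nom}:\mathbb R^n\to\mathcal U$, put $\delta=H\Delta$ and

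$$\mu(x)=\begin{cases}\mu_{\rm nom}(x),&h(x)\ge\delta,\\[2pt]\Psi\big(x/(2\Delta),\,h(x)/\Delta\big),&h(x)<\delta.\end{cases}\tag{16}$$

An *intervention* is a maximal sequence of consecutive samples with $h(\hat x_k)<\delta$. It may be infinite.

**Theorem 1.** Let Assumption 1 hold. There is a number

$$c\ge\Big(\frac{\gamma}{2^nmN}\Big)^{Cm^2n^4},$$

where $C$ is an absolute constant and $c$ depends only on $n,m,N,\gamma$, with the following property. Suppose that

$$L\Delta\le c,\qquad\delta=1000(N+1)mn^2\Delta\le\delta_0.$$

Then, for every system in $\mathcal P(L,\gamma)$ and every $\Delta$-periodic implementation of (16) with tolerance $c$, every trajectory with $h(x_0)\ge\delta$ is safe. During each intervention, the state stays within $\Delta/c$ of the measurement at which the intervention began.

*Proof.* Put $R=(M+2)T\Lambda$ and $c=\kappa^{100mn}$. This $c$ has the stated size, and (6) and (7) give

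$$24\sqrt n\,Rc\le\eta.\tag{17}$$

Let $s_k=\hat x_k/(2\Delta)\in\mathbb R^n$ and $y_k=h(\hat x_k)/\Delta$. By (5),

$$\|s_{k+1}-s_k\|\le1,\qquad|y_{k+1}-y_k|\le2.$$

Suppose an intervention begins at $k_0$. Then $H-2\le y_{k_0}<H$, also when $k_0=0$. Hence $v_{\hat x_{k_0}}\in\mathcal A$. Choose $v=\theta_l\in\mathcal V$ within $\eta/2$ of it, and an index $j$ that is good for $v$.

Let $I$ be the maximal interval of sample indices starting at $k_0$ on which $y_k<H$, the cell of $y_k$ lies in a band, and $\|s_k-s_{k_0}\|_\infty\le R$. During the corresponding holds,

$$\|x_t-\hat x_{k_0}\|\le4\sqrt nR\Delta.\tag{18}$$

Integrate $\dot h$ over one of these holds. By (3), (5), (17) and (18),

$$|y_{k+1}-y_k-v(u_k)|\le\eta/2+8\sqrt nRL\Delta+4c\le\eta.$$

The term $4c$ accounts for the disturbance, the timing error and two measurement errors. Thus every finite segment of $I$ gives a $v$-run.

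*The state does not cross band $j$.* Suppose that $k_2\in I$ is the first index with $y_{k_2}<jW+4$. Let $k_1$ be the last index in $[k_0,k_2)$ with $y_{k_1}\ge(j+1)W-2$. It exists because $y_{k_0}\ge H-2$. The heights at $k_1+1,\dots,k_2$ lie in $[jW+2,(j+1)W-2)$, so their cells lie in band $j$. Moreover,

$$y_{k_1+1}-y_{k_2}>W-8>3P+1.$$

This contradicts Lemma 2. Hence $y_k\ge W+4$ on $I$, and $I$ cannot end with a sample below the bands.

*The state does not travel far.* Suppose that $I$ ends because the next sample has $\|s_k-s_{k_0}\|_\infty>R$. Then some coordinate $a$ of $s$ changes by more than $R-1$ within $I$. It therefore crosses a translate, by a multiple of $MT\Lambda$, of the interval

$$\big[(lT+1)\Lambda,\ (l+1)T\Lambda\big).$$

Its steps have length at most one, so it lies in this translate for at least $(T-1)\Lambda-1$ consecutive samples. By (12), the $a$-th candidate at each of these samples is $v$, whatever the shift of the current cell.

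From the second of these samples on, the index of the current cell is good for $v$. This follows from Lemma 1(a) and (13) if $v$ is nontrivial, and it is automatic otherwise. By (8), each step from such a sample raises $y$ by at least $3\gamma/8-\eta\ge\gamma/4$. The total rise over these samples is at least

$$\big((N+2)\Lambda-3\big)\gamma/4>H.$$

This is impossible, since $0<y_k<H$ on $I$.

Consequently, $I$ is the whole intervention, and (17) and (18) give the distance bound. Every sample, inside or outside an intervention, has $y_k\ge W+4$. On $[t_k,t_{k+1}]$ we have $h(x_t)\ge(y_k-2)\Delta>0$, so the trajectory is safe. ∎

Since we can take $N\le(5/\gamma)^{m+1}$, both $1/c$ and the size of the table are polynomial in $1/\gamma$ for fixed $n$ and $m$. The same table serves every $L$, every $\Delta$ and every safe set, bounded or not.

### E. Limits under Aperiodic Sampling

A guarantee obtained by enforcing a CBF inequality throughout each hold, as in [2]–[4], remains valid when a hold is cut short. We now show that a static feedback with this property cannot match Theorem 1 if it also tolerates small disturbances.

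An *experiment* starts the undisturbed system at a chosen state, holds a chosen input for a time at most $\Delta$, and records the final state exactly. A *design* is a deterministic procedure that performs at most $K$ experiments, possibly adaptively, and returns a map $\mu:\mathbb R^n\to\mathcal U$. No regularity of $\mu$ is assumed.

**Theorem 2.** Let Assumption 1 hold, let $n,m\ge3$, and let $\mathcal U$ be the unit ball. Suppose that $\mathcal C$ is nonempty and compact, and that $\nabla h\ne0$ on $\{0\le h\le\delta_0\}$. There are $c_1,\gamma_0>0$, depending only on $n,h,\delta_0$, with the following property. Let $\gamma\le\gamma_0$, $0<\varepsilon\le1$, $\Delta\le\gamma/L$, and

$$\ell:=\min\{L/\gamma,\ (L/\gamma)^{n-1}/K\}\ge1/c_1,$$

where $\ell=L/\gamma$ if $K=0$. Suppose that, for each system in $\mathcal P(L,\gamma)$, a design returns a feedback that is safe under exact measurements for all $h(x_0)\ge\delta$, all $\|d_t\|\le\varepsilon$, and all unbounded sampling sequences with intervals in $(0,\Delta]$. Then

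$$\delta\ge c_1\min\big\{1,\ \varepsilon\Delta\exp(c_1\ell^{\,n-2})\big\}.$$

*Proof.* Constants in this proof depend only on $n,h,\delta_0$. By taking $c_1$ small, we may assume that $\delta$ and $\Delta$ are small and that $\ell$ is large.

Choose orthogonal coordinates $x=(s,y)\in\mathbb R^{n-1}\times\mathbb R$ and a box $\Omega=\Omega'\times[-a,a]$ around a boundary point, where $\Omega'$ is a cube. We choose them so that $\partial_yh\ge c_2>0$ on $\Omega$, and so that the boundary in $\Omega$ is a graph $y=\phi(s)$ with $|\phi|\le a/2$. Interpolating between $e_n$ and $\nabla h$ with a cutoff function gives a Lipschitz field $E$ with $\|E\|\le1$ and $E=e_n$ on $\Omega$. After reducing $c_2$, it satisfies $\nabla h^\top E\ge c_2$ on $\{0\le h\le\delta_0\}$.

*Step 1: a family of systems.* Let $Q=16n$. For $\psi\in[0,Q^n]^2$, let $b(\psi)\in\mathbb R^m$ be the unit vector in the direction $(\psi_1,\psi_2,1,0,\dots,0)$. There is $r\in(0,1)$, depending only on $n$, such that the caps

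$$\operatorname{Cap}(\psi)=\{u\in\mathcal U:b(\psi)^\top u\ge1-r\}$$

of $\psi$ and $\psi'$ are disjoint whenever $\|\psi-\psi'\|_\infty\ge1$. Put $\gamma_0=c_2r/4$. To a map $\psi:\mathbb R^{n-1}\to[0,Q^n]^2$ associate

$$F_\psi(x,u)=\frac{\gamma}{2\gamma_0}\big(b(\psi(s))^\top u-1+r\big)E(x).\tag{19}$$

This system has norm at most one and satisfies (2). Let $\rho=C_2\gamma/L$ with $C_2\ge4$. The maps $\psi$ below are $O(1/\rho)$-Lipschitz, with a constant depending only on $n$. For large $C_2$, the systems therefore belong to $\mathcal P(L,\gamma)$.

Run the design on the system with $\psi\equiv0$, and let $\mu$ be its output. Call the $s$-coordinates of the starting states of its experiments *data points*.

Let $k=\lfloor c_3\ell\rfloor$. The cube $\Omega'$ contains at least a constant times $(L/(\gamma k))^{n-1}$ disjoint half-open cubes of side $k\rho$. For small $c_3$, one of them contains at most $k^{n-2}/(8n)$ data points. Divide it into $k^{n-1}$ cubes of side $\rho$, and call their centers *sites*. A *line* is an axis-parallel segment joining the first and last sites of a row. A line is *blocked* if its row of cubes contains a data point. In each direction, at most a fraction $1/(8n)$ of the $k^{n-2}$ lines are blocked. Unblocked lines are at distance at least $\rho/2$ from all data points.

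A *word* assigns a symbol in $\{1,\dots,Q\}$ to each line. By Section III-B, two random words agree on more than a fraction $2/Q$ of the lines in a given direction with probability at most $\exp(-2k^{n-2}/Q^2)$. For large $k$, a union bound gives a set $\mathcal W$ of $2^\beta$ words, where

$$\beta=\lfloor k^{n-2}/Q^2\rfloor,$$

any two of which agree on at most a fraction $1/(8n)$ of the lines in each direction.

For $w\in\mathcal W$ and a site $p$, encode the symbols of the $n-1$ lines through $p$ by an integer $\tau_w(p)\in\{1,\dots,Q^{n-1}\}$, using a fixed injective encoding. Between consecutive sites $p,p'$ of an unblocked line with symbol $\sigma$, let $\psi_w$ move linearly, in three stages of equal length, through

$$(\tau_w(p),0)\to(\tau_w(p),\sigma)\to(\tau_w(p'),\sigma)\to(\tau_w(p'),0).$$

Set $\psi_w=0$ within distance $\rho/4$ of each data point. This partial map is $O(1/\rho)$-Lipschitz. Extend each coordinate to $\mathbb R^{n-1}$ with the same Lipschitz constant, and clip it to $[0,Q^n]$. Each experiment moves by at most $\Delta\le\rho/4$, so all systems $F_{\psi_w}$ give the same records and the same feedback $\mu$.

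A line *separates* $w$ and $w'$ if it is unblocked and their symbols on it differ. Everywhere on such a line, $\|\psi_w-\psi_{w'}\|_\infty\ge1$. In each direction, at most a fraction $1/(4n)$ of the lines fail to separate two given words.

*Step 2: safety forces a band of safe inputs.* Let $\mathcal R_w$ be the set of states that system $w$ can occupy at a sampling time, over all admissible initial states, disturbances and sampling sequences. For $s\in\Omega'$, define

$$Y_w(s)=\inf\{y:(s,y)\in\mathcal R_w\cap\Omega\}.$$

Safety and the admissible initial states give $\phi\le Y_w\le\phi+\delta/c_2$. All holds used below stay in $\Omega$, because $\delta$ and $\Delta$ are small.

If $\|s-s'\|\le\varepsilon\Delta$, a horizontal disturbance moves the state from $s$ to $s'$ in one hold of length $\|s-s'\|/\varepsilon$. Thus $|Y_w(s)-Y_w(s')|\le\|s-s'\|/\varepsilon$, and $Y_w$ is continuous.

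Suppose that $(s,y)\in\mathcal R_w$ and $Y_w(s)\le y\le Y_w(s)+\varepsilon\Delta$. Let $V$ be the vertical velocity in (19) under the input $\mu(s,y)$. A full hold with disturbance $-\varepsilon e_n$ ends at height $y+(V-\varepsilon)\Delta\ge Y_w(s)$. Hence $V\ge0$. Holds of all lengths in $(0,\Delta]$ with disturbance $+\varepsilon e_n$ then show that $\{s\}\times[y,y+\varepsilon\Delta]\subset\mathcal R_w$.

Letting $y$ approach the infimum, we see that all heights in $(Y_w(s),Y_w(s)+\varepsilon\Delta]$ are reachable. Each of them has $V\ge0$, that is,

$$\mu(s,y)\in\operatorname{Cap}(\psi_w(s))\qquad\text{for }Y_w(s)<y\le Y_w(s)+\varepsilon\Delta.$$

The caps of $w$ and $w'$ are disjoint on every line that separates them. On such a line, therefore,

$$|Y_w-Y_{w'}|\ge\varepsilon\Delta.\tag{20}$$

*Step 3: counting the bands.* Fix $w\ne w'$, and join two independent uniform sites by changing one coordinate at a time. Each of the $n-1$ lines involved is uniform among the lines in its direction. With probability at least $3/4$, all of them separate $w$ and $w'$. Hence some connected union of separating lines contains at least three quarters of the sites. By continuity and (20), $Y_w-Y_{w'}$ has one sign on this union.

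Define $\varrho_w(p)=\lfloor(Y_w(p)-\phi(p))/(\varepsilon\Delta)\rfloor$ on the sites. These functions take values in a common set of at most $1+\delta/(c_2\varepsilon\Delta)$ integers. Of any two of them, one is strictly smaller on at least three quarters of the sites. Proposition 2 in the Appendix gives

$$1+\frac{\delta}{c_2\varepsilon\Delta}\ge e^{\beta/32}.$$

Since $\beta$ is at least a constant times $\ell^{n-2}$, the theorem follows. ∎

Take $\varepsilon$ to be the tolerance $c$ of Theorem 1, so that both theorems face the same disturbances. With no data and a fixed small margin, Theorem 2 requires $1/\Delta$ to be exponential in $(L/\gamma)^{n-2}$, whereas Theorem 1 achieves a polynomial rate. For fixed $\gamma$, keeping $\delta/\Delta$ bounded as $L$ grows requires $\Omega(L^{n-1})$ experiments under aperiodic sampling, and none under periodic sampling.

## VI. Analytical Case Study

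Let $n=m=2$, let $\mathcal U$ be the unit disc, and let $h(x)=x_2$. Consider the two systems

$$\dot x_1=\tfrac12,\qquad\dot x_2=\pm\tfrac12\big(u_1\cos Lx_1+u_2\sin Lx_1\big)-\tfrac14.\tag{21}$$

Both belong to $\mathcal P(L,1/8)$. Their values of $\dot h$ sum to $-1/2$ for every state and input, so no input satisfies the CBF constraint for both near the boundary. Nevertheless, the feedback (16) keeps both safe under the conditions of Theorem 1. The next result shows that those conditions have the right form.

**Proposition 1.** Suppose that a deterministic ZOH controller with period $\Delta$, no prior data and arbitrary memory keeps both systems (21) safe from $h(x_0)=\delta$. Then $\delta\ge\Delta/4$ and $L\Delta\le8$.

*Proof.* The first input is the same for both systems, so one of them loses at least $\Delta/4$ in $h$ during the first hold. This gives $\delta\ge\Delta/4$. The integral of $(\cos Lx_1,\sin Lx_1)$ over any time interval has norm at most $4/L$. Each hold therefore changes $h$ by at most $2/L-\Delta/4$. If $L\Delta>8$, this is a negative constant, and safety is eventually violated. ∎

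## VII. Conclusion

We showed that one static feedback, designed without data, keeps safe every bounded Lipschitz control-affine system for which a given function is a strict CBF, provided that sampling is fast and nearly periodic and the initial state has a margin proportional to the period. The dependence on the period and on the Lipschitz constant cannot be improved by controllers with memory. For $n,m\ge3$, a ball of inputs and a compact safe set, tolerating arbitrarily shortened holds and small disturbances costs either exponentially faster sampling or a large data set.

Our margin is polynomial in $n$, $m$ and $N$, but our sampling rate and precision requirements grow exponentially with a power of the dimensions. We do not know whether this is necessary, or how much timing error a polynomial-rate static feedback can tolerate.

## References

[1] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Automatic Control*, 2017.

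[2] L. Niu, H. Zhang, and A. Clark, "Safety-critical control synthesis for unknown sampled-data systems via control barrier functions," arXiv:2109.13415, 2021.

[3] W. Shaw Cortez, D. Oetomo, C. Manzie, and P. Choong, "Control barrier functions for mechanical systems: Theory and application to robotic grasping," *IEEE Trans. Control Systems Technology*, 2021.

[4] J. Breeden, K. Garg, and D. Panagou, "Control barrier functions in sampled-data systems," arXiv:2103.03677, 2021.

[5] Z. Jin, M. Khajenejad, and S. Z. Yong, "Robust data-driven control barrier functions for unknown continuous control affine systems," *IEEE Control Systems Letters*, 2023.

[6] C. K. Verginis, F. Djeumou, and U. Topcu, "Safety-constrained learning and control using scarce data and reciprocal barriers," arXiv:2105.06526, 2021.

[7] A. Mesbah and C. K. Verginis, "Differential-inclusion-robust control barrier functions for safe control with on-the-fly learning," arXiv:2612.28358, 2026.

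[8] A. Capone, R. Cosner, A. Ames, and S. Hirche, "Learning safe control via on-the-fly bandit exploration," *ICML*, 2025, arXiv:2506.10279.

[9] L. Lanza, J. Köhler, D. Dennstädt, T. Berger, and K. Worthmann, "A model-free approach to control barrier functions for higher-order systems," arXiv:2606.04790, 2026.

[10] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Systems & Control Letters*, 1985.

[11] S. Drakunov and Ü. Özgüner, "Optimization of nonlinear system output via sliding mode approach," *IEEE Int. Workshop on Variable Structure and Lyapunov Control of Uncertain Dynamical Systems*, 1992.

[12] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, 1968.

[13] G. A. Di Luna, P. Flocchini, N. Santoro, and G. Viglietta, "TuringMobile: A Turing machine of oblivious mobile robots with limited visibility and its applications," *DISC*, 2018.

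[14] W. T. Gowers and J. Long, "The length of an $s$-increasing sequence of $r$-tuples," arXiv:1609.08688, 2016.

[15] C. McDiarmid, "On the method of bounded differences," *Surveys in Combinatorics*, 1989.

## Appendix

**Proposition 2.** Consider $2^\beta$ functions from a nonempty finite set to a set of $B$ integers. Suppose that, of any two of them, one is strictly smaller than the other on at least three quarters of the domain. Then $B\ge e^{\beta/32}$.

*Proof.* The comparison defines a tournament. It has no directed triangle, since three subsets of density at least $3/4$ have a common point. It is therefore a total order. Index the functions $\varrho_X$ by strings $X\in\{0,1\}^\beta$, so that this order is the lexicographic one.

Choose $X$ and a point $p$ of the domain uniformly and independently, and put $Y=\varrho_X(p)$. With information measured in nats, the chain rule gives

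$$\ln B\ge I(Y;X\mid p)=\sum_{l=1}^\beta I(Y;X_l\mid p,X_1,\dots,X_{l-1}).$$

Fix $l$ and the first $l-1$ bits. For each $p$, let $Y_0$ and $Y_1$ be independent, with the conditional laws of $Y$ given $X_l=0$ and $X_l=1$. Let $d_p$ be the total variation distance between these laws. By the ordering, the average over $p$ of $\Pr(Y_0<Y_1)$ is at least $3/4$. Replacing $Y_1$ by an independent copy of $Y_0$ makes this probability at most $1/2$, and changes it by at most $d_p$. Hence $\mathbb E_pd_p\ge1/4$.

Given $p$ and the prefix, the mutual information between $Y$ and $X_l$ is the average relative entropy of the two laws with respect to their equal mixture. By Pinsker's inequality it is at least $2(d_p/2)^2$. By Jensen's inequality, each term of the sum is at least $1/32$. ∎
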